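# The Cost of Recursive Cuts in Multidimensional K-Anonymity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mondrian algorithm anonymizes a table by recursive axis-parallel cuts. In fixed dimension, its equivalence classes are nearly as small as possible. This paper asks how narrow their published ranges can be made by *any* algorithm that uses such cuts. Each record is charged the $p$-th power of the width of its class.

Fix $d\ge2$ numeric attributes and $p\ge1$, and let $\alpha=p(1-1/d)-1$. Consider tables with $n\ge c_dk^2$ records, where $c_d$ depends only on $d$, in which no tuple occurs more than $k$ times. We show that the worst-case ratio between the best recursive partitioning and the best strict, or relaxed, partitioning is $\Theta(k)$ for $\alpha\le0$, $\Theta(k(n/k^2)^\alpha)$ for $0<\alpha<1$, and $\Theta((n/k)^\alpha)$ for $\alpha>1$. At $\alpha=1$, our bounds differ by a factor $O(\log^2k)$.

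## 1. Introduction

An organization that releases microdata can hinder re-identification by grouping the records into classes of at least $k$, and publishing only the range of each quasi-identifier attribute in each class. LeFevre, DeWitt and Ramakrishnan [8] proposed two multidimensional models for this task. The *strict* model requires disjoint regions, and the *relaxed* model lets them overlap. Their algorithm, Mondrian, cuts the space recursively at medians. Its classes hold at most $2d(k-1)+m$ records, where $m$ is the largest multiplicity of a tuple.

This guarantee concerns the number of records in a class. A user of the data also needs the ranges to be narrow, and in this respect median cuts can be arbitrarily bad. One might try to repair the algorithm by choosing the cuts more carefully. However, as noted in [8], some strict partitionings cannot be reached by recursive cuts at all. We determine how much such a repair can achieve (Figure 1).

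- We construct tables on which *every* sequence of cuts loses the factor $\Psi$ shown in Figure 1, compared with the best strict partitioning.
- We give a randomized cutting rule that loses $O(\Psi)$ in expectation, even compared with the best relaxed partitioning. The rule does not depend on $p$. For the single value $p=2d/(d-1)$, our analysis loses an additional factor $O(\log^2k)$.

| Exponent $p$ | $\alpha=p(1-1/d)-1$ | Factor $\Psi$ |
|---|---|---|
| $1\le p\le d/(d-1)$ | $\alpha\le0$ | $k$ |
| $d/(d-1)<p<2d/(d-1)$ | $0<\alpha<1$ | $k\,(n/k^2)^\alpha$ |
| $p\ge2d/(d-1)$ | $\alpha\ge1$ | $(n/k)^\alpha$ |

**Figure 1. Worst-case cost of recursive cuts for fixed $d\ge2$ and $p$, with $k\ge 2$, $m\le k$ and $n\ge c_dk^2$**

In the first row, the loss is independent of the size of the table. This row covers total range width in every fixed dimension, and squared width in the plane. The proof also removes, for fixed $d$, the polylogarithmic factor from Charikar and Hu's bound for explainable clustering [2].

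### 1.1. Basic Definitions

A table is a multiset $P$ of $n\ge k\ge2$ records in $\mathbb R^d$, with $d\ge2$. Distances use the maximum norm, and $B(x,s)$ is the closed cube of radius $s$ about $x$. The *width* $w(S)$ of a set is the longest side of its bounding box. A set is *rich* if it holds at least $k$ records, and *poor* otherwise.

**Relaxed Partitioning** A relaxed partitioning divides $P$ into classes of at least $k$ records each.

**Strict Partitioning** A relaxed partitioning is strict if the bounding boxes of its classes are pairwise disjoint. This is the model of [8], with regions taken to be products of intervals.

**Recursive Partitioning** A *cut* on axis $j$ at position $t$ divides a box into its parts with $X_j\le t$ and $X_j>t$. It is *allowable* if both parts are rich. A recursive partitioning is obtained from $\mathbb R^d$ by repeated allowable cuts. We call the boxes that arise *cells*.

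### 1.2. Range-Based Quality Metrics

For $p\ge1$, the cost of a partitioning is

$$C_p=\sum_{\text{classes }E}|E|\,w(E)^p .$$

After the attributes are rescaled, $C_1$ is within a factor $d$ of the normalized certainty penalty [10]. Larger values of $p$ put more weight on the widest ranges. We denote the optimal costs in the three models by

$$\mathrm{Relaxed}_p\le\mathrm{Strict}_p\le\mathrm{Recursive}_p .$$

Throughout, $N=n/k$ and $q=d/(d-1)$, so that $\alpha=(p-q)/q$. Logarithms have base 2. Constants in asymptotic notation depend only on $d$ and $p$.

### 1.3. Paper Overview

Section 2 gives the lower bounds. Section 3 describes the cutting rule, and Section 4 bounds its cost. Sections 5 and 6 discuss earlier work and remaining questions.

## 2. Limits of Recursive Partitioning

We first observe that median cuts have no guarantee under $C_p$. For $k\ge3$, place three runs of $k$ distinct records on the main diagonal, each of width at most $\eta$, at unit distance from one another. The median cut on any axis splits the middle run, so some class has width $\Omega(1)$. Cutting between the runs costs at most $3k\eta^p$, which tends to zero with $\eta$.

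The next result applies to all cutting rules. Let $c_d=(2d+2)32^d$.

**Theorem 1** *Fix $d\ge2$ and $p\ge1$. For all $k\ge2$ and $n\ge c_dk^2$, there is a table of $n$ distinct records with $\mathrm{Recursive}_p=\Omega(\Psi)\cdot\mathrm{Strict}_p$.*

**Proof** We start from an arrangement of centers due to Laber and Murtinho [7]. Let $b\ge32$ be an integer, $G=b^d$ and $D=b^{d-1}/8\ge4$. Each string of $d$ digits in base $b$ defines a center, whose coordinates are the values of the $d$ cyclic shifts of the string. On each axis, the centers take each of the values $0,\dots,G-1$ once.

Given two centers, take the digit in which they differ most, and the axis on which this digit leads. On that axis they differ by at least $b^{d-1}-\sum_{i<d-1}b^i\ge4D$.

Write $\mathbf 1=(1,\dots,1)$, and let $\eta>0$ be sufficiently small. Around each center $c$ we place two kinds of records.

- The *core* consists of the $k$ records $c+\frac{2i}{k-1}\mathbf 1$, for $0\le i<k$.
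- For each core record $y$ and each facet of $B(c,D)$, there is a *post*. It consists of the orthogonal projections onto that facet of the $k$ points $y+i\eta\mathbf 1$, for $0\le i<k$.

This uses at most $(2d+1)Gk^2$ records. We will choose $b$ so that at least $k$ records remain, and we place these in a distant cube of side $\eta$. Taking the cores, the posts and the remainder as classes gives $\mathrm{Strict}_p=O(Gk)$.

In a recursive partitioning, some core is not a class. This is clear if no cut separates two of the $Gk$ core records. Otherwise, the first cut that does so acts on a cell containing all of them. The cores project onto the overlapping intervals $[i,i+2]$, for $0\le i<G$, so this cut splits a core.

Fix a core that is not a class, with center $c$. Let $E$ be a class containing $\tau\ge1$ of its records. Since the core has only $k$ records, $E$ also contains a record outside the core. The bounding box of $E$ therefore reaches the hyperplane of some facet of $B(c,D)$, and $w(E)\ge D-2\ge D/2$.

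On that facet, the box contains the entire posts of the lowest $\tau-1$ of these core records. By strictness, those posts belong to $E$. Hence $|E|\ge\max\{k,(\tau-1)k\}\ge\tau k/2$. Summing over the classes that meet the core gives $\mathrm{Recursive}_p\ge(k^2/2)(D/2)^p$. The ratio is therefore

$$\Omega(kD^p/G)=\Omega(kG^\alpha).$$

Taking $b=32$ gives the first row of Figure 1. Taking the largest $b$ with $(2d+1)b^dk^2+k\le n$ gives the second.

For the third row, omit the posts and take the largest $b$ with $b^dk+k\le n$. Some class still has width at least $D/2$, so the ratio is $\Omega(D^p/G)=\Omega((n/k)^\alpha)$. □

A single core also separates the two models of [8].

**Proposition 1** *Under the assumptions of Theorem 1, there is a table of $n$ distinct records with $\mathrm{Strict}_p=\Omega(k)\cdot\mathrm{Relaxed}_p$.*

**Proof** Use one center with its posts and $D=4$, delete one core record, and place the remaining records far away as before. The core is now poor, so the preceding count gives $\mathrm{Strict}_p=\Omega(k^2)$. A relaxed partitioning can join the core to one post, at total cost $O(k)$. □

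## 3. A Randomized Partitioning Algorithm

A cut is harmful when it separates a record from its neighbors and leaves few other records nearby. Our algorithm chooses each cut at random, while avoiding positions where the harm would be disproportionate. The main difficulty is that the harm may appear only after later cuts on other axes. Each cut therefore passes to its descendants a list of position combinations that they must avoid.

Figure 2 gives an outline, and the following subsections define its terms.

```
Partition(R, hazards)
  if (R has scale 0)
    make allowable cuts in R until none remains
  else
    (j, I) ← axis and window of R
    t ← uniformly random safe position in I
    add the hazards created by the cut (j, t)
    Partition(R ∩ {X_j ≤ t}, hazards)
    Partition(R ∩ {X_j > t}, hazards)
```

**Figure 2. Recursive partitioning with safe random cuts**

### 3.1. Scales and Windows

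A *scale* is a number $2^i$ with $i\in\mathbb Z$. An *$s$-group* is a set of $k$ records of width at most $s$.

**Scale of a Cell** The scale $\ell(R)$ is the largest scale $\ell$ for which $R$ contains two $\ell$-groups whose projections on some axis are at distance at least $3\ell$. If there is no such scale, then $\ell(R)=0$ and $R$ is *terminal*.

For a cell of scale $\ell>0$, fix two such groups and such an axis. Let $a_R$ be a record in one of the groups. Fix a *window* $I$ of length $\ell$ between the two projections, at distance at least $\ell$ from each. The cell will be cut at a position in $I$, and we say that this cut has scale $\ell$. Every such cut is allowable, so the process terminates.

The *path* of a point is the sequence of cells containing it, together with their cuts, down to its terminal cell. The finishing cuts inside terminal cells are not part of any path.

**Lemma 1**

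*(a) If $s>\ell(R)$ is a scale, the union of the $s$-groups in $R$ has width less than $5s$.*

*(b) Scales do not increase along a path, and a path has at most $10d$ cuts of each scale.*

*(c) Two parallel cuts on a path, both of scale at least $s$, are at distance at least $s$.*

**Proof** For (a), the projections of any two $s$-groups are at distance less than $3s$ on every axis.

For (b), the groups of a child are also groups of its parent, so scales do not increase. In a cell of scale $\ell$, the union of the $\ell$-groups has width less than $10\ell$, by (a) with $s=2\ell$. Each cut of scale $\ell$ reduces the extent of this union on its axis by at least $\ell$.

For (c), the cell divided by the later cut extends at least $s$ to both sides of that cut. □

Let $R_s(x)$ be the first cell on the path of $x$ whose scale is less than $s$. It is the cell that results from all cuts of scale at least $s$ on this path.

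**Displacement** The displacement $\lambda(x)$ of a record $x$ is the largest scale $s$ for which $B(x,s/8)\cap R_s(x)$ is poor. It is $0$ if there is no such scale.

This is well defined, because for large $s$ the intersection contains all of $P$.

**Lemma 2**

*(a) Records $x,y$ in the same terminal cell satisfy $\|x-y\|\le10\max\{\lambda(x),\lambda(y)\}$.*

*(b) If $\lambda=\lambda(x)>0$, then $B(x,10\lambda)\cap R_\lambda(x)$ is rich.*

*(c) If a nonterminal cell $R$ on the path of $x$ has scale $\ell\ge\lambda(x)$, then $\|x-a_R\|\le10\ell$.*

**Proof** For every scale $s>\lambda(x)$, the record $x$ belongs to an $s$-group in $R_s(x)$. By Lemma 1(a), all $s$-groups in that cell lie in $B(x,5s)$. Applying this to every scale $s>\max\{\lambda(x),\lambda(y)\}$ gives (a), and taking $s=2\ell$ gives (c).

For (b), take $s=2\lambda$. It suffices to find a $2\lambda$-group in $R_\lambda(x)$. If $R_\lambda(x)=R_{2\lambda}(x)$, use the group containing $x$. Otherwise, the last cut leading to $R_\lambda(x)$ has scale $\lambda$, and it leaves a $\lambda$-group on each side. □

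### 3.2. Sites and Margins

A record with close neighbors can be displaced far only if it lies next to a large, nearly empty region. We now count these places.

**Site** A site of scale $\lambda$ is a rich cube $Q=B(y,\lambda/16)$, with $y\in(\lambda/16)\mathbb Z^d$, that contains a poor cube of side $\lambda/32$.

Sites depend only on $P$ and $k$. Write $\lambda_Q$ for the scale of $Q$, and $n_Q$ for the number of records within distance $11\lambda_Q$ of its center. Let $\nu_Q\ge1$ be the largest power of two not exceeding $\min\{k,n_Q/k\}$. Define

$$\gamma(\nu)=\frac1{\log^2(2\nu)}+\frac1{\log^2(2k/\nu)}+\frac1{\log(2k)} .$$

The sum of $\gamma(\nu)$ over the powers of two in $[1,k]$ is $O(1)$.

**Margin** For a scale $\ell\ge\lambda_Q$, the margin of $Q$ is

$$\theta(Q,\ell)=\varepsilon\left(\frac{\lambda_Q^d}{\ell^{d-1}}+\lambda_Q\,\gamma(\nu_Q)\Big(\frac{\nu_Q}{N}\Big)^{1/q}\right).$$

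The constant $\varepsilon>0$ depends only on $d$, and is fixed in Section 3.3.

A site $Q$ is *relevant* to a cell $R$ of scale $\ell>0$ if $\lambda_Q\le\ell$ and $Q$ meets $B(a_R,10\ell)$.

**Lemma 3** *For a cell of scale $\ell>0$, the margins $\theta(Q,\ell)$ of its relevant sites sum to $O(\varepsilon\ell)$.*

**Proof** All relevant sites lie in $B(a_R,11\ell)$. We treat the two terms of the margin separately.

For any point $y$, let $r(y)$ be the least radius for which $B(y,r(y))$ is rich. In each site of scale $\lambda$, take a poor cube of side $\lambda/32$ and shrink it about its center to side $\lambda/64$. Every point $y$ of the shrunken cube satisfies $\lambda/128<r(y)\le\lambda/8$. Thus a point lies in shrunken cubes of at most four scales, and in at most $3^d$ of each scale. Comparing volumes gives $\sum_Q\lambda_Q^d=O(\ell^d)$, which bounds the first term.

For the second term, fix $\nu$. Each record is counted in $n_Q$ for $O(1)$ sites of each scale. Hence there are $O(\min\{N/\nu,(\ell/\lambda)^d\})$ relevant sites with $\lambda_Q=\lambda$ and $\nu_Q=\nu$. Summing two geometric series, which meet at $\lambda=\ell(\nu/N)^{1/d}$, gives

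$$\sum_{Q:\,\nu_Q=\nu}\lambda_Q=O\big(\ell\,(N/\nu)^{1/q}\big).$$

Multiply by $\gamma(\nu)(\nu/N)^{1/q}$ and sum over $\nu$. □

### 3.3. Safe Positions

Let $Q$ be a site, and let $H$ be one of the two half-spaces of a cut of scale $\ell\ge\lambda_Q$. We write $H^+$ for $H$ with its boundary moved outward by $\theta(Q,\ell)$. If $Q$ is relevant to a cell $R$, let $Q^R$ be the intersection of $Q$ with the enlarged half-spaces of all cuts leading to $R$.

For a set $J$ of axes, let $Q_J$ be the projection of $Q$ on these axes. We regard $Q_\emptyset$ as a single point of volume 1.

**Hazard** A hazard is a triple $(Q,J,A)$ with $A\subseteq Q_J$. Its *weight* is $\mathrm{vol}(A)/\mathrm{vol}(Q_J)$.

Informally, $A$ lists forbidden combinations of future cuts on the axes in $J$. The root holds no hazards. A cut $(j,t)$ of a cell $R$ of scale $\ell$ creates hazards in two ways.

1. *New hazards.* For each relevant site $Q$ and each set $J$ of axes with $j\notin J$, it creates $(Q,J,A)$. A point $u\in Q_J$ belongs to $A$ if we can choose a side $H$ of the cut, and a side of each hyperplane $X_i=u_i$ for $i\in J$, so that the following holds. With $O$ denoting the intersection of the latter sides,
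$$Q^R\cap O\cap H\text{ is poor, and }Q^R\cap O\cap H^+\text{ is rich.}$$
These hazards have *generation* 0, and the cut is their *owner*.

2. *Sections.* For each hazard $(Q,J,A)$ held by $R$ with $j\in J$, $\lambda_Q\le\ell$ and $t\in Q_{\{j\}}$, it creates $(Q,J\setminus\{j\},A_t)$. Here $A_t$ is the section of $A$ at $u_j=t$. The owner is unchanged, and the generation increases by one.

Each child inherits the old and the newly created hazards, except those whose owner does not define one of its facets. A cell therefore holds hazards of at most $2d$ owners and $d$ generations.

Consider the total weight of the new hazards and, for each owner and generation, the total weight of the sections. These are at most $M=2d^2+1$ nonnegative functions of $t$.

**Safe Position** A position $t\in I$ is safe if each of these functions is at most $2M$ times its average over $I$.

By Markov's inequality, at least half of $I$ is safe. The algorithm chooses a safe position uniformly. Thus, *given the earlier cuts, the position of a cut of scale $\ell$ has density at most $2/\ell$.*

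**Lemma 4** *If $\varepsilon$ is sufficiently small in terms of $d$, every hazard ever created has weight less than 1.*

**Proof** Fix an owner, of scale $\ell$, and a path through it. Let $W_g$ be the total weight of its hazards of generation $g$ created along this path.

In rule 1, fix $Q$, $J$, $u$ and the choice of sides. The positions $t$ satisfying the displayed condition lie in an interval of length $\theta(Q,\ell)$. One end of this interval is the $k$-th smallest, or $k$-th largest, $j$-coordinate of a record in $Q^R\cap O$. There are at most $4^d$ choices of $J$ and the sides. Averaging over $u$, and using safety and Lemma 3, we obtain

$$W_0\le2M\cdot4^d\sum_Q\theta(Q,\ell)/\ell=O(\varepsilon).$$

At a later cut of scale $s\ge\lambda_Q$, a hazard of weight $\omega$ at site $Q$ produces a section whose average weight over the window is at most $\omega\lambda_Q/s$. By Lemma 1(b), the factors $\lambda_Q/s$ sum to at most $20d$ along the path. Safety now gives $W_{g+1}\le40dM\,W_g$.

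There are at most $d$ generations, so a sufficiently small $\varepsilon$ makes every $W_g$ less than 1. □

We fix such an $\varepsilon$. The next lemma states what the hazards accomplish. It holds for every outcome of the random choices.

**Lemma 5** *Let $S$ be a set of at least $k$ records, of width $w$. Suppose that $x\in S$ has displacement $\lambda>0$ with $\lambda\ge32w$. Then there are a site $Q\ni x$ of scale $\lambda$, and a cut of scale $\ell\ge\lambda$ on the path of $x$, such that the hyperplane of the cut splits $S$ and $\theta(Q,\ell)<w$.*

**Proof** Choose $y\in(\lambda/16)\mathbb Z^d$ within distance $\lambda/32$ of $x$, and let $Q=B(y,\lambda/16)$. Then

$$S\subseteq B(x,\lambda/32)\subseteq Q\subseteq B(x,\lambda/8).$$

Consider the cuts of scale at least $\lambda$ on the path of $x$ whose hyperplanes meet $Q$. By Lemma 1(c), they lie on distinct axes. Let $H_1,\dots,H_h$ be their sides containing $x$, in path order.

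The set $Q\cap H_1\cap\dots\cap H_h$ equals $Q\cap R_\lambda(x)$, so it is poor. It contains a cube of side $\lambda/32$ that has a corner at $x$ and points away from these cuts. Hence $Q$ is a site.

Suppose that each of these cuts that splits $S$ has margin at least $w$. Then $S\subseteq H_i^+$ for every $i$. Define

$$T_i=Q\cap H_1^+\cap\dots\cap H_i^+\cap H_{i+1}\cap\dots\cap H_h .$$

The set $T_0$ is poor and $T_h$ is rich. So for some $i$, the set $T_{i-1}$ is poor and $T_i$ is rich.

Let $R$ be the cell divided by the $i$-th cut. By Lemma 2(c), $Q$ is relevant to $R$. Also $Q^R=Q\cap H_1^+\cap\dots\cap H_{i-1}^+$. Let $J$ be the set of axes of cuts $i+1,\dots,h$, and let $u$ be the vector of their positions. By rule 1, the $i$-th cut creates a hazard $(Q,J,A)$ with $u\in A$.

Its owner continues to define a facet down to $R_\lambda(x)$, because a parallel cut between it and $x$ would also meet $Q$. Cuts $i+1,\dots,h$ therefore take successive sections of $A$ at the coordinates of $u$. The result is a nonempty hazard with no axes left. Its weight is 1, contradicting Lemma 4. □

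In particular, every record in a rich set of width 0 has displacement 0. For $w>0$, the two terms of the margin give

$$\ell\ge L_\lambda:=(\varepsilon\lambda^d/w)^{1/(d-1)} \tag{1}$$

and

$$\lambda/w\le\frac{(N/\nu_Q)^{1/q}}{\varepsilon\,\gamma(\nu_Q)} . \tag{2}$$

## 4. Bounds on Quality

Inequality (1) says that a large displacement requires a cut of very large scale to split $S$, which is unlikely. Inequality (2) limits the displacement outright. We use the first to handle the exponent $q$, and the second to pass to larger exponents.

### 4.1. Expected Displacement

**Lemma 6** *Let $S$ be a fixed set of at least $k$ records, of width $w>0$. Let $\mathcal E_\lambda$ be the event that some record of $S$ has displacement $\lambda$. Then, summing over scales,*

$$\sum_{\lambda\ge32w}\lambda^q\Pr[\mathcal E_\lambda]=O(w^q).$$

**Proof** Let $z$ be a corner of the bounding box of $S$. For an axis $j$ and a position $t$, let $F(z,j,t)$ be the least radius $F$ for which $B(z,F)$ holds at least $k$ records on the same side of $X_j=t$ as $z$. It is infinite if no such radius exists. This function does not depend on the random choices.

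Suppose that $x\in S$ has displacement $\lambda\ge32w$. On each axis, at most one cut of scale at least $\lambda$ on the path of $x$ has its position in the range of $S$, by Lemma 1(c). So some corner $z$ lies in $R_\lambda(x)$, and shares the path of $x$ down to this cell.

By Lemma 5 and (1), this shared path has a cut $(j,t)$ of scale at least $L_\lambda$ with $|t-z_j|\le w$. Write $F=F(z,j,t)$. Lemma 2(b) gives $F\le11\lambda$.

If $F\le\lambda/16$, the records defining $F$ lie in $B(x,\lambda/8)$, so they cannot all belong to $R_\lambda(x)$. In this case a second cut on the path of $z$, of scale at least $\lambda$, has its hyperplane within distance $F$ of $z$.

We now bound the probability of these configurations for a fixed corner $z$. Index the cuts on its path by their scale, and by their rank among the at most $10d$ cuts of that scale. For an index of scale $s$ and a given axis, the position has density at most $2/s$, conditional on all earlier cuts. For two distinct indices of scales $s,s'$ and given axes, the joint density is therefore at most $4/(ss')$.

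Summing over indices, the cut $(j,t)$ occurs with density $O(1/L_\lambda)$. When the second cut is required, summing over its index and axis and integrating over its position contributes a further factor $O(F/\lambda)$. When it is not required, $F/\lambda>1/16$. In both cases we obtain

$$\Pr[\mathcal E_\lambda]=O\!\left(\frac1{L_\lambda}\sum_{z,j}\int_{z_j-w}^{z_j+w}\frac{F(z,j,t)}{\lambda}\,\big[F(z,j,t)\le11\lambda\big]\,dt\right),$$

where the integrand is zero when the bracketed condition fails.

The quantity $\lambda^q/L_\lambda=(w/\varepsilon)^{1/(d-1)}$ does not depend on $\lambda$. For each $z,j,t$, the integrand sums over $\lambda$ to at most 22. The required sum is thus $O(w^{1/(d-1)}\cdot w)=O(w^q)$. □

### 4.2. Total Cost

**Theorem 2** *Fix $d\ge2$ and $p\ge1$. Let $k\ge2$, and let $P$ have $n\ge k^2$ records, with no tuple occurring more than $k$ times. The algorithm produces a recursive partitioning whose expected cost is $O(\Psi)\cdot\mathrm{Relaxed}_p$ if $\alpha\ne1$, and $O(\Psi\log^2k)\cdot\mathrm{Relaxed}_p$ if $\alpha=1$. For $\alpha\le0$, the assumption $n\ge k^2$ is unnecessary.*

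**Proof** We use Theorem 2 of [8]: a multiset with largest multiplicity $m$ and no allowable cut has at most $2d(k-1)+m$ records. Hence every output class $E$ has $O(k)$ records.

Fix an optimal relaxed partitioning. Splitting a class does not increase the cost, so we may assume that each of its classes $S$ has $k\le|S|<2k$.

In each output class $E$, choose a record $x_E$ of largest displacement. By Lemma 2(a), $w(E)\le10\lambda(x_E)$. Charge $w(E)^p$ to the relaxed class containing $x_E$.

Fix a relaxed class $S$ of width $w$. Fewer than $2k$ output classes are charged to it. If $w=0$, all these charges are zero, so assume $w>0$. The classes with $\lambda(x_E)<32w$ contribute $O(kw^p)$ in total.

Now fix a scale $\lambda\ge32w$, and suppose that some class charged to $S$ has $\lambda(x_E)=\lambda$. Let $Q$ be the site that Lemma 5 supplies for this record. Every class charged to $S$ at this scale lies within distance $11\lambda$ of the center of $Q$. The number of such classes is therefore at most $\min\{2k,n_Q/k\}\le4\nu_Q$. Their total charge is at most a constant times

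$$\nu_Q\lambda^p=\big[\nu_Q(\lambda/w)^{p-q}\big]\;w^{p-q}\lambda^q .$$

If $\alpha\le0$, the bracketed factor is at most $k$. If $\alpha>0$, then by (2) it is

$$O\big(N^\alpha\,\nu^{1-\alpha}\gamma(\nu)^{-q\alpha}\big),\qquad \nu=\nu_Q\in[1,k].$$

There are three cases, one for each term of $\gamma$.

- If $\alpha<1$, then $\nu^{1-\alpha}\log^{2q\alpha}(2k/\nu)=O(k^{1-\alpha})$. The factor is $O(k^{1-\alpha}N^\alpha)=O(k(n/k^2)^\alpha)$.
- If $\alpha>1$, then $\nu^{1-\alpha}\log^{2q\alpha}(2\nu)=O(1)$. The factor is $O(N^\alpha)$.
- If $\alpha=1$, then $\gamma(\nu)^{-q}\le\log^2(2k)$. The factor is $O(N\log^2k)$.

Let $\Psi'=\Psi$ for $\alpha\ne1$, and $\Psi'=\Psi\log^2(2k)$ for $\alpha=1$. Under our assumptions, $k\le\Psi'$. By Lemma 6, the expected charge to $S$ is

$$O(kw^p)+O(\Psi')\,w^{p-q}\sum_{\lambda\ge32w}\lambda^q\Pr[\mathcal E_\lambda]=O(\Psi'w^p).$$

Multiplying by the class size $O(k)$, and using $|S|\ge k$, bounds the expected cost by $O(\Psi')\sum_S|S|\,w(S)^p$. □

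The multiplicity assumption enters only through the class size. For arbitrary $m$, the bounds hold with an additional factor $1+m/k$.

### 4.3. Two Consequences

An optimal recursive partitioning can be found by the standard dynamic program for hierarchical partitions [9]. There are $O(n^{2d})$ combinatorially distinct boxes, and $O(dn)$ cuts to try in each. So the bounds of Theorem 2 can be attained deterministically, without computing any hazards.

**Corollary 1** *For fixed $d\ge2$, and tables with no tuple occurring more than $k$ times, one can compute in polynomial time a strict partitioning whose normalized certainty penalty is $O(k)$ times the relaxed optimum, and hence $O(k)$ times the strict optimum.*

By Proposition 1, no algorithm producing strict partitionings has a better order of guarantee against the relaxed optimum. By Theorem 1, no algorithm using recursive cuts has a better order of guarantee against the strict optimum.

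The second consequence concerns clustering by axis-parallel decision trees [3].

**Corollary 2** *Fix $d\ge2$ and $p\ge1$. For any nonempty finite $X\subset\mathbb R^d$ and any $K$ centers, there is an axis-parallel decision tree with a center in each leaf such that the following holds. Assigning each point to the center in its leaf increases the sum of $p$-th powers of distances, compared with nearest-center assignment, by a factor $O(\max\{1,K^\alpha\})$.*

**Proof** Let $k=|X|+1$, and let $P$ consist of $X$ and $k$ copies of each center. Then $N\le K+1$. Take the terminal cells as leaves. Each is rich, so it contains a center.

Centers have displacement 0, so by Lemma 2(a) each $x\in X$ is within $10\lambda(x)$ of the center in its leaf. Let $S$ consist of $x$ and the copies of its nearest center, at distance $w$. If $w=0$, then $\lambda(x)=0$. Otherwise, since $\gamma(\nu)\nu^{1/q}=\Omega(1)$, inequality (2) gives $\lambda(x)=O(K^{1/q}w)$. Lemma 6 then yields $\mathbb E\,\lambda(x)^p=O(\max\{1,K^\alpha\}\,w^p)$. Sum over $x$. □

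For $K$-means, this factor is $O(K^{1-2/d})$, which is a constant in the plane.

## 5. Related Work

The strict and relaxed models, allowable cuts and the bound on class size come from LeFevre, DeWitt and Ramakrishnan [8]. Du, Eppstein, Goodrich and Lueker [4] studied the approximability of the largest class size for disjoint rectangles. Neither paper bounds the widths of the ranges.

Xu et al. [10] introduced the normalized certainty penalty and gave local recoding heuristics for it. Approximation guarantees for related loss measures are known when classes may overlap [1, 6]. We know of no earlier tight comparison, under $C_p$, between recursive partitionings and either model of [8].

The closest techniques come from explainable clustering [3]. Laber and Murtinho [7] proved a tight factor $\Theta(K^{1-1/d})$ for the largest cluster radius in fixed dimension. Theorem 1 uses their centers, and its third row is essentially their construction. The posts, which produce the additional dependence on $k$, are added here.

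Esfandiari, Mirrokni and Narayanan [5] showed that uniformly random cuts lose $O(d\log^2d)$ for $K$-medians. The distinction between one and two harmful cuts in Lemma 6 parallels their analysis.

Charikar and Hu [2] proved a factor $K^{1-2/d}\,\mathrm{poly}(d\log K)$ for $K$-means, and $O(\log K\log\log K)$ in the plane. The ideas of forbidding cut positions and of obtaining the exponent from a volume argument appear in their work. Corollary 2 removes the logarithms for fixed $d$, although our constant has a much worse dependence on $d$. The improvement comes from counting sites of all scales together, as in a Whitney decomposition, and from the hazards, which adapt the method of conditional expectations.

These clustering results do not directly give $k$-anonymizations. In clustering, a leaf needs only a center, which no cut can divide. Here a leaf needs $k$ records, and a cut can break up the very group that would have supplied them.

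## 6. Conclusion and Future Work

For fixed $d$ and $p$, with $m\le k$ and $n\ge c_dk^2$, we determined the worst-case cost of producing a $k$-anonymization by recursive cuts. The bounds match up to constants, except at $p=2d/(d-1)$, where a gap of $O(\log^2k)$ remains.

For $p\le d/(d-1)$, forbidding overlap can cost a factor of order $k$, and so can the further restriction to recursive cuts. Yet the two restrictions together cost only $O(k)$. For larger $p$, every cutting rule loses a power of the table size on some inputs.

Two further questions remain. We have not determined the ratio between the strict and relaxed models under $C_p$ for finite $p>d/(d-1)$. Also, our constants grow rapidly with $d$, and the dynamic program is expensive. It would be useful to obtain the same guarantees in time close to that of median partitioning.

## References

[1] G. Aggarwal, T. Feder, K. Kenthapadi, S. Khuller, R. Panigrahy, D. Thomas, and A. Zhu. Achieving anonymity via clustering. In *PODS*, 2006.

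[2] M. Charikar and L. Hu. Near-optimal explainable k-means for all dimensions. In *SODA*, 2022.

[3] S. Dasgupta, N. Frost, M. Moshkovitz, and C. Rashtchian. Explainable k-means and k-medians clustering. In *ICML*, 2020.

[4] W. Du, D. Eppstein, M. Goodrich, and G. Lueker. On the approximability of geometric and geographic generalization and the min-max bin covering problem. In *WADS*, 2009. arXiv:0904.3756.

[5] H. Esfandiari, V. Mirrokni, and S. Narayanan. Almost tight approximation algorithms for explainable clustering. In *SODA*, 2022. arXiv:2107.00774.

[6] A. Gionis and T. Tassa. k-Anonymization with minimal loss of information. *IEEE Trans. on Knowledge and Data Engineering*, 21(2), 2009.

[7] E. Laber and L. Murtinho. On the price of explainability for some clustering problems. In *ICML*, 2021. arXiv:2101.01576.

[8] K. LeFevre, D. DeWitt, and R. Ramakrishnan. Mondrian multidimensional k-anonymity. In *ICDE*, 2006.

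[9] S. Muthukrishnan, V. Poosala, and T. Suel. On rectangular partitionings in two dimensions: Algorithms, complexity, and applications. In *ICDT*, 1999.

[10] J. Xu, W. Wang, J. Pei, X. Wang, B. Shi, and A. Fu. Utility-based anonymization using local recoding. In *ACM SIGKDD*, 2006.
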